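# Accuracy of Landmark Ordinal Embedding: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark ordinal embedding locates a point of $\mathbb{R}^d$ using only its rank, by distance from each of a few anchors, among $m$ points of known position. Anderton & Aslam (2019) bound the error by $\frac{cd}{m}\ln\frac{m}{\delta}$ with probability $1-\delta$. We give a one-page proof from a union bound, a covering by intervals, and one algebraic identity. It needs no smoothness, no connectedness, and no property of farthest-first traversal. It also yields a formula for $c$, which depends on the point and the anchors, as the original statement permits. We show that with $d+1$ anchors the constant cannot in general depend on the distribution alone, and that with a larger fixed number of anchors it can.

## 1. Introduction

We study how accurately a point $x\in\mathbb{R}^d$ can be located by comparisons with a set $\mathcal S$ of $m$ *landmarks* whose positions are known. A few landmarks are designated as *anchors*. For each anchor $a$ we learn where $\|x-a\|$ falls among the distances from $a$ to the landmarks. This confines $x$ to a spherical shell around $a$, and any point $\hat x$ lying in all of these shells may be returned as the estimate. This is the second phase of the Large-scale Landmark Ordinal Embedding algorithm (LLOE) of Anderton & Aslam (2019).

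Their main result (Theorem 2 of that paper) concerns an i.i.d. sample $X$ from a Lipschitz-smooth density on a bounded connected set. The landmarks are a uniformly chosen subset of $X$, and at least $d+1$ anchors are picked by farthest-first traversal. After fixing these and a point $x\in X$, the theorem asserts the existence of a constant $c$ for which

$$\|x-\hat x\|<\frac{cd}{m}\ln\frac m\delta \tag{1}$$

holds with probability at least $1-\delta$.

Their argument first bounds the thickness of the shells. It then uses a lemma on the order of projections to confine $x$ to an interval along the line through each pair of anchors. The intervals are tightened using the net property of the anchors, and $d$ independent directions are combined into a distance bound. (This account follows the outline in their Section 4; we have not seen their supplementary appendix.)

This note makes two contributions. (1) We prove the bound by a shorter route and for every density with bounded support. (2) We determine what the constant may depend on.

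**Our Proof.** We measure shells in *squared* distance. The quantity $\|\hat x-a\|^2-\|x-a\|^2$ is affine in $a$, so subtracting its values at two anchors replaces all of the geometric steps above. It remains to show that the shells containing $x$ are thin. A union bound shows that every shell has small probability, and a covering argument shows that $x$ rarely lies in a thick shell of small probability. Section 3 states these steps, and Appendix A contains the whole proof.

Our $c$ is a function of the distribution, the point and the anchors, following the order of quantifiers in the original statement. That statement could also be read as promising a constant that depends on the distribution alone. We do not prove this for $d+1$ anchors, because it is false, even for the uniform distribution on a convex body. It becomes true with more anchors. Both facts are in Section 4, and the proof of (1) uses neither.

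### 1.1. Related Work

The closest work is that of Anderton & Aslam (2019), and we know of no other proof of their theorem. We keep their plan of bounding the shells first and the position second, but use none of their lemmas.

Our tools are classical. Subtracting squared distances is the usual way to linearize trilateration, as in Landmark MDS (de Silva & Tenenbaum, 2004). Arias-Castro (2017) uses approximate trilateration in the theory of ordinal embedding. Arias-Castro et al. (2020) bound the error of trilateration in terms of the half-width of the landmarks, and our Lemma 3 is an elementary relative of their bound. Lemma 1 is the standard estimate for uniform spacings (see Pyke, 1965). Lemma 2 is a one-dimensional form of the maximal inequality of Hardy & Littlewood (1930), with its textbook proof. We prove all three lemmas in full.

When no positions are known, Kleindessner & von Luxburg (2014) prove consistency, and Arias-Castro (2017) and Ellenberg & Jain (2019) give rates. Other work locates a new point from its own comparisons of known points, which produce halfspaces rather than shells. For that model, Massimino & Davenport (2021) give rates under a Gaussian design, and Arias-Castro et al. (2023) prove asymptotic uniqueness. Coda & Arias-Castro (2026) extend the uniqueness theory to the sphere.

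## 2. Embedding from Shells

**Data.** Let $\mu$ be a probability measure on $\mathbb{R}^d$ that has a density, and whose support $\Sigma$ has finite diameter $D$. Let $X$ consist of $n$ independent draws from $\mu$, and let $\mathcal S\subset X$ be a uniformly chosen subset of size $m$. Thus $\mathcal S$ is an i.i.d. sample, and each $x\in X\setminus\mathcal S$ is a further independent draw. Spheres and hyperplanes are $\mu$-null. Almost surely, therefore, the distances from any member of $X$ to the others are distinct, and any $d+1$ members are affinely independent.

**Anchors.** The anchor set $\mathcal A\subset\mathcal S$ has $k\ge d+1$ members, chosen by any rule that does not look at $X\setminus\mathcal S$. One such rule is farthest-first traversal (Gonzalez, 1985). In LLOE it begins with the landmark farthest from an arbitrary landmark, and then repeatedly adds the landmark farthest from the set chosen so far.

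**Constraints.** Write $q_a(y)=\|y-a\|^2$. A point $\hat x$ is *feasible* for $x$ if, for all $a\in\mathcal A$ and $s\in\mathcal S$,

$$q_a(x)\le q_a(s)\Rightarrow q_a(\hat x)\le q_a(s),\qquad q_a(x)\ge q_a(s)\Rightarrow q_a(\hat x)\ge q_a(s).$$

Call $x$ *enclosed* if at least one of these constraints is an upper bound. LLOE enforces this, since it accepts an anchor only when both boundaries of the shell exist. Without any upper bound, all sufficiently distant points are feasible. If $x$ is enclosed, then a feasible $\hat x$ lies within $D$ of some anchor, and hence within $2D$ of every point of $\Sigma$.

**Shells.** Let $J=(0,4D^2)$. For $a\in\Sigma$, let $\nu_a$ be the law of $q_a(y)$ when $y\sim\mu$. This is a probability measure on $J$ with no atoms. For $a\in\mathcal S$, the values $q_a(s)$ with $s\in\mathcal S\setminus\{a\}$ cut $J$ into $m$ open intervals, which we call the *shells* of $a$. A shell $I$ has *length* $|I|$ and *mass* $\nu_a(I)$.

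## 3. Convergence of LLOE

We now state three lemmas and the error bound that follows from them. The proofs are in Appendix A.

**Bounding shell mass.** Whatever $\mu$ is, the masses of the shells around a landmark are distributed like the gaps between uniform points in $[0,1]$. We treat all $m$ landmarks at once, so it will not matter which of them become anchors.

**Lemma 1** (Shell mass)**.** *Let $\delta\in(0,1)$ and $\epsilon=\frac4m\ln\frac m\delta$. With probability at least $1-\delta$, every shell of every $a\in\mathcal S$ has mass less than $\epsilon$.*

**Bounding shell length.** A shell of small mass can be long if it crosses a sparse region. Only the shell containing $x$ matters to us, so we define

$$K(a,x)=\sup\left\{\frac{|I|}{\nu_a(I)}\;:\; I\subset J\text{ is an open interval containing }q_a(x)\right\},$$

where a zero denominator gives $+\infty$. Sparse regions carry little probability, so $K$ is seldom large.

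**Lemma 2** (Length per unit mass)**.** *For every $a\in\Sigma$ and $\lambda>0$,*

$$\mu\{x:K(a,x)>\lambda\}\le 8D^2/\lambda .$$

**Bounding the position.** The *width* of a finite nonempty set $B\subset\mathbb{R}^d$ is

$$w(B)=\min_{\|u\|=1}\ \max_{a,b\in B}\ \langle u,a-b\rangle .$$

It is positive unless $B$ lies in a hyperplane. In particular, $0<w(\mathcal A)\le D$ almost surely.

**Lemma 3** (Trilateration)**.** *For all $x,\hat x\in\mathbb{R}^d$,*

$$w(B)\,\|x-\hat x\|\le\max_{a\in B}|q_a(\hat x)-q_a(x)| .$$

If $x$ is itself a landmark, feasibility forces $q_a(\hat x)=q_a(x)$ for every anchor, and Lemma 3 gives $\hat x=x$. The remaining points are covered by the main theorem.

**Theorem 1** (Embedding accuracy)**.** *For $x\in X\setminus\mathcal S$, the quantity*

$$c=c(\mu,x,\mathcal A)=\frac{4}{d\,w(\mathcal A)}\max_{a\in\mathcal A}K(a,x)$$

*is almost surely finite, and for every $t>0$,*

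$$\Pr[\,c>t\mid\mathcal S,\mathcal A\,]\le\frac{32\,k\,D^2}{d\,w(\mathcal A)\,t}. \tag{2}$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$, every enclosed $x\in X\setminus\mathcal S$ and every $\hat x$ feasible for it satisfy*

$$\|x-\hat x\|<\frac{cd}{m}\ln\frac m\delta .$$

*On the same event, $x$ is automatically enclosed whenever the right-hand side is at most $3D$.*

The theorem holds for every $m\ge d+1$, and a single event serves all $n$ points. Its last sentence shows that enclosure is no restriction once $m$ is large enough for the bound to be useful.

The formula for $c$ involves none of $m$, $n$, $\delta$, $\hat x$, or the landmarks outside $\mathcal A$. The anchors do change with $m$, but the tail bound (2) depends on them only through their number and width. For the $k=2(d+1)$ anchors recommended for LLOE, the right side of (2) is at most $128D^2/(w(\mathcal A)t)$. The factor $d$ in (1) thus accounts for the number of anchors.

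## 4. Dependence of the Constant

With only $d+1$ anchors, two things can go wrong. The point may lie where all of its shells are sparse, or the anchors may lie close to a subspace. Both happen for Lipschitz densities on convex sets, as we prove in Appendix B.

**Proposition 1** (No uniform constant for $d+1$ anchors)**.** *Let $\mathcal A$ be the first $d+1$ points of a farthest-first traversal of $\mathcal S$, and let $x$ be a further independent draw.*

1. *Let $d=1$, and let $\mu$ have density $|t|$ on $[-1,1]$. For large $m$, the following holds with probability at least $1/(3m)$: the width $w(\mathcal A)$ is at least $1$, the point $x$ is enclosed, and some feasible $\hat x$ has $|x-\hat x|\ge m^{-1/2}$.*
2. *Let $d=5$, and let $\mu$ be uniform on $\{(y,z)\in\mathbb{R}^3\times\mathbb{R}^2:\|y\|_1+2\|z\|\le1\}$. With probability tending to one as $m\to\infty$, the point $x$ is enclosed and some feasible $\hat x$ has $\|x-\hat x\|=m^{-11/12}$.*

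Taking $\delta=1/(4m)$ in the first example rules out a constant that depends on $\mu$ alone, even when the anchors are well spread. The second example rules out a constant that depends on $\mu$, $\delta$ and $x$ but not on the anchors.

Additional anchors remove both obstacles. This is where smoothness, connectedness and the farthest-first rule are useful. The next theorem asks for a lower semicontinuous density, which includes any density that is Lipschitz on an open set and zero outside it.

**Theorem 2** (Uniform constant)**.** *Suppose that $\Sigma$ is connected and that $\mu$ has a lower semicontinuous density. There are $k_0$ and $c$, depending only on $\mu$, with the following property. Let $m\ge k\ge k_0$ and $\delta\in(0,1)$, and let $\mathcal A$ be the first $k$ points of a farthest-first traversal of $\mathcal S$. Then, with probability at least $1-\delta$, the bound (1) holds for every enclosed $x\in X$ and every $\hat x$ feasible for it.*

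The proof, in Appendix C, finds for each $x$ a group of anchors whose shells through $x$ cross a region of positive density. It then applies Lemma 3 to that group alone.

## 5. Final Thoughts

The error bound for LLOE is a product of three factors: the mass of a shell, the length per unit mass around the point, and the reciprocal width of the anchors. The first is small for every density, and the second has a tail bound that depends only on the diameter. The third is not controlled by taking $d+1$ farthest-first points. Since the landmark positions are known, an implementation could instead choose its anchors to have large width. Like the original theorem, our results assume that these positions are exact, and we have not addressed errors inherited from the first phase of LLOE.

## Appendix A. Proof of the Error Bound

**Proof of Lemma 1.** Condition on one landmark $a$, and apply the continuous distribution function of $\nu_a$ to the other $m-1$ values $q_a(s)$. This gives $m-1$ independent uniform points, which cut $[0,1]$ into $m$ gaps. The lengths of these gaps are the shell masses. They are almost surely less than $1$, so we may assume $\epsilon<1$.

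The gap starting at $0$ has length at least $\epsilon$ with probability $(1-\epsilon)^{m-1}$. The same is true of the gap starting at a given uniform point $U$, since this requires that $U\le1-\epsilon$ and that the other $m-2$ points avoid $(U,U+\epsilon)$. Summing over $m$ gaps and $m$ landmarks, the failure probability is at most

$$m^2(1-\epsilon)^{m-1}\le m^2e^{-\epsilon m/2}=\delta^2\le\delta. \qquad\blacksquare$$

**Proof of Lemma 2.** We have $K(a,x)>\lambda$ exactly when $q_a(x)$ lies in the union $W$ of all open intervals $I\subset J$ with $\nu_a(I)<|I|/\lambda$. Take a compact set $C\subset W$ and a minimal finite cover of $C$ by such intervals. No point lies in three of them, because among three intervals with a common point, one is contained in the union of the other two. Hence

$$\nu_a(C)\le\sum_I\nu_a(I)\le\frac1\lambda\sum_I|I|\le\frac{2|J|}{\lambda}=\frac{8D^2}{\lambda}.$$

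The open set $W$ is an increasing union of compact sets, so $\nu_a(W)$ obeys the same bound. $\blacksquare$

**Proof of Lemma 3.** Put $g(a)=q_a(\hat x)-q_a(x)=\|\hat x\|^2-\|x\|^2+2\langle x-\hat x,a\rangle$. By the definition of width, there are $a,b\in B$ with

$$2\,w(B)\,\|x-\hat x\|\le2\langle x-\hat x,a-b\rangle=g(a)-g(b)\le2\max_B|g|. \qquad\blacksquare$$

**Proof of Theorem 1.** Given $\mathcal S$ and $\mathcal A$, the point $x$ has law $\mu$. Apply Lemma 2 with $\lambda=t\,d\,w(\mathcal A)/4$ to each of the $k$ anchors and sum. This gives (2), and letting $t\to\infty$ shows that $c$ is almost surely finite.

Now work on the event of Lemma 1. For each anchor $a$, let $I_a$ be the shell containing $q_a(x)$. Then

$$|I_a|\le K(a,x)\,\nu_a(I_a)<K(a,x)\,\epsilon .$$

If $x$ is enclosed and $\hat x$ is feasible, then $q_a(\hat x)\le4D^2$, and so $q_a(\hat x)$ lies in the closure of $I_a$. Therefore

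$$|q_a(\hat x)-q_a(x)|<K(a,x)\,\epsilon\qquad\text{for every }a\in\mathcal A, \tag{3}$$

and Lemma 3 gives

$$\|x-\hat x\|<\frac{\epsilon}{w(\mathcal A)}\max_{a\in\mathcal A}K(a,x)=\frac{cd}{m}\ln\frac m\delta .$$

Finally, drop the assumption of enclosure and suppose that this last quantity is at most $3D$. Then $|I_a|<3D\,w(\mathcal A)\le3D^2$. The outermost shell contains $(D^2,4D^2)$, so it is not $I_a$, and $x$ is enclosed. $\blacksquare$

## Appendix B. Proof of Proposition 1

**Part 1.** Let $H=[-m^{-1/2},m^{-1/2}]$, so that $\mu(H)=1/m$. Consider the event that $x\in H$, that no landmark lies in $H$, and that there are landmarks in both $[-1,-\frac12]$ and $[\frac12,1]$. It has probability $(1+o(1))/(em)$, which exceeds $1/(3m)$ for large $m$.

The two anchors are the smallest and largest landmarks. On this event, therefore, $w(\mathcal A)\ge1$, the point $x$ is enclosed, and every point of $H$ is feasible. One endpoint of $H$ is at distance at least $m^{-1/2}$ from $x$.

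**Part 2.** The body $\Sigma$ is convex and lies in the unit ball. Call the six points $(\pm e_i,0)$, $i=1,2,3$, its *tips*. Every $p=(y,z)\in\Sigma$ has $\|z\|\le\frac12$, and so

$$\|p\|^2+\|z\|\le\|y\|_\infty\|y\|_1+\tfrac34\cdot2\|z\|\le\max\left(\|y\|_\infty,\tfrac34\right). \tag{4}$$

If the left side of (4) is at least $1-\tau$ with $\tau<\frac14$, then $\|y\|_\infty\ge1-\tau$, so $p$ is within $2\tau$ of a tip.

Let $\eta=m^{-1/6}$, and cover $\Sigma$ by $O(\eta^{-5})$ balls of radius $\eta/2$ centered in $\Sigma$. By convexity, each has mass at least $(\eta/4)^5$. With probability tending to one they all contain landmarks, and then every point of $\Sigma$ is within $\eta$ of $\mathcal S$. We claim that in this case each anchor $a_j=(y_j,z_j)$ is within $O(\eta)$ of a tip.

- Let $s=(y_s,z_s)$ be the starting landmark. For $p=(y,z)\in\Sigma$,
$$\|p-s\|^2-\|s\|^2\le\|p\|^2+\|z\|+2\|y_s\|_\infty .$$
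At a suitable tip the left side equals $1+2\|y_s\|_\infty$. The farthest landmark from $s$ therefore has $\|a_1\|^2+\|z_1\|\ge1-O(\eta)$. By (4), it is within $O(\eta)$ of a tip $v$.
- Some landmark is within $\eta$ of $-v$, so $\|a_2-v\|\ge2-O(\eta)$ and $\|a_2\|\ge1-O(\eta)$. By (4), $a_2$ is within $O(\eta)$ of a tip, which must be $-v$.
- For $3\le j\le6$, some tip is still unused. Hence $a_j$ is at distance at least $\sqrt2-O(\eta)$ from all earlier anchors, and in particular $\|a_j\pm v\|^2\ge2-O(\eta)$. Averaging over the two signs gives $\|a_j\|^2\ge1-O(\eta)$, and (4) applies again.

Thus $\|z_j\|=O(\eta)$ for all six anchors. Now write $x=(y,z)$. With probability tending to one we have $\|z\|\ge m^{-11/12}$, and we can rotate $z$ to a vector $z'$ with $\|z'\|=\|z\|$ and $\|z-z'\|=m^{-11/12}$. The point $\hat x=(y,z')$ then satisfies

$$|q_{a_j}(\hat x)-q_{a_j}(x)|=2|\langle z-z',z_j\rangle|=O(m^{-13/12}).$$

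So $\hat x$ is feasible unless $|q_{a_j}(x)-q_{a_j}(s)|=O(m^{-13/12})$ for one of the $6m$ pairs consisting of an anchor $a_j$ and a landmark $s$. In polar coordinates, the measures $\nu_a$ have densities bounded uniformly in $a\in\Sigma$. Given $\mathcal S$ and $\mathcal A$, this exception therefore has probability $O(m^{-1/12})$.

Finally, every anchor has a landmark at distance $2-O(\eta)$ from it. By the same density bound, all six anchors give upper constraints on $x$ with conditional probability $1-O(\eta)$. $\blacksquare$

## Appendix C. Proof of Theorem 2

**Good positions for anchors.** Let $f$ be the density. The set $G=\{f>0\}$ is open, and its closure is $\Sigma$. Fix $x_0\in\Sigma$ and $p\in G\setminus\{x_0\}$. Being connected, $\Sigma$ contains a point equidistant from $x_0$ and $p$. Choose $z\in G$ so close to that point that $z\ne x_0$ and the sphere about $z$ through $x_0$ still meets $G$ near $p$.

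For $t>0$, the density of $\nu_a$ is

$$h(a,t)=\tfrac12\,t^{d/2-1}\int_{\|u\|=1}f(a+\sqrt t\,u)\,du,$$

where the integral is a two-term sum if $d=1$. By Fatou's lemma $h$ is lower semicontinuous, and by the choice of $z$ it is positive at $(z,q_z(x_0))$. Hence there are $\beta,\gamma>0$, an open ball $V\subset G$ centered at $z$, and an open neighborhood $U$ of $x_0$ such that

$$h(a,t)\ge\beta\qquad\text{whenever } a\in V,\ x\in U,\ |t-q_a(x)|\le\gamma .$$

For such $a$ and $x$, every interval $I\subset J$ containing $q_a(x)$ has $\nu_a(I)\ge\beta\min(|I|,\gamma)$. So $K$ is bounded on $V\times(U\cap\Sigma)$.

By compactness, finitely many of these neighborhoods $U_i$ cover $\Sigma$. Let $V_i$ be the corresponding balls, with centers $z_i$. Let $K_0$ be the largest of the bounds on $K$, and let $4\eta$ be the smallest radius of the $V_i$.

**The traversal finds them.** Cover $\Sigma$ by $N$ open balls of radius $\eta/4$ centered in $\Sigma$, and let $\alpha>0$ be their smallest mass. Put $k_0=\max(N,d)+1$. With probability at least $1-Ne^{-\alpha m}$ every ball contains a landmark, so every point of $\Sigma$ is within $\eta/2$ of $\mathcal S$.

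Two of the first $N+1$ anchors share a ball. When the later one was chosen, it was the landmark farthest from the existing anchors, so every landmark is within $\eta/2$ of $\mathcal A$. Thus every point of $\Sigma$ is within $\eta$ of $\mathcal A$. Applying this to the points $z_i\pm2\eta u$, for each unit vector $u$, gives $w(\mathcal A\cap V_i)\ge2\eta$ for every $i$.

**Conclusion.** Suppose first that $Ne^{-\alpha m}\le\delta/2$. Use Lemma 1 with $\delta/2$ in place of $\delta$, so that $\epsilon\le\frac8m\ln\frac m\delta$. With probability at least $1-\delta$, its event and the event above both hold. Landmarks have zero error. For an enclosed $x\in X\setminus\mathcal S$, choose $i$ with $x\in U_i$. Then (3) and Lemma 3, with $B=\mathcal A\cap V_i$, give

$$\|x-\hat x\|<\frac{K_0\,\epsilon}{2\eta}\le\frac{4K_0}{\eta\,m}\ln\frac m\delta .$$

Suppose instead that $Ne^{-\alpha m}>\delta/2$. Since $m\ge N+1$, we have $\alpha m<\ln(2N/\delta)\le2\ln(m/\delta)$. Enclosure alone then gives

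$$\|x-\hat x\|\le2D<\frac{4D}{\alpha\,m}\ln\frac m\delta .$$

In both cases (1) holds with $c=\frac4d\max(K_0/\eta,\;D/\alpha)$, which depends only on $\mu$. $\blacksquare$
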